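\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\def\rr{\mathbf{r}}
\def\bb{\mathbf{b}}
\def\cc{\mathbf{c}}
\def\eps{\varepsilon}
\def\Res{\mathcal{R}}
\def\UU{\mathcal{U}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\title{\bf Polylogarithmic or $1/\eps$: A Rate Dichotomy for Primal--Dual Dynamics Without Multiplier Consensus in Strongly Monotone Quadratic GNEPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal--dual dynamics with private multipliers can reach non-variational equilibria of a Generalized Nash Equilibrium Problem (GNEP). We study how long this takes in strongly monotone quadratic games with $p$ linearly independent shared linear inequalities. We measure the total time spent with KKT residual above $\eps$, in the worst case over bounded initial states, linear cost terms, and capacities. This time is either $O(\log^p(1/\eps))$ or $\Theta(1/\eps)$, and a finite test on the cost and constraint matrices decides which. If each agent's own constraint gradients are linearly independent, almost every cost matrix is in the fast class. The exponent for the fast class must grow linearly in $p$. The results also hold for the projected Euler iteration with a small constant step.
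\end{abstract}

\section{Introduction}
In a Generalized Nash Equilibrium Problem (GNEP), agents minimize individual costs while sharing constraints such as road, network, or grid capacities. Distributed methods usually make the agents agree on the multipliers of these constraints, and so compute only the variational equilibrium (v-GNE). Yin \cite{yin} studies the simplest alternative, in which every agent runs its own primal--dual dynamics and never reveals its multipliers. This reduces the communication per iteration and can reach other Generalized Nash Equilibria (GNEs). Whether it reduces the total communication depends on the convergence rate. To our knowledge, no rate has been published for these dynamics under shared inequalities and arbitrary initialization.

We consider strongly monotone quadratic games with pseudo-gradient $F\z+\rr$ and shared constraints $A\z\le\bb$, where $A$ has full row rank $p$. Let $T(\eps)$ be the total time spent with KKT residual above $\eps$, in the worst case over bounded $\rr$, $\bb$, and initial states. Our results are as follows.
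\begin{enumerate}[1)]
\item Either $T(\eps)=O(\log^p(1/\eps))$ or $T(\eps)=\Theta(1/\eps)$. The slow case occurs exactly when $(F,A)$ has a \emph{drift direction}, which finitely many linear programs can detect (Theorem~\ref{thm:main}). No pair $(F,A)$ has an intermediate worst-case rate such as $\eps^{-1/2}$.
\item If each agent's own constraint gradients are linearly independent, almost every $F$ is in the fast case (Proposition~\ref{prop:generic}).
\item The fast case need not have a linear rate. For every $k$, it contains a pair with $p=4k-1$ and $T(\eps)=\Omega(\log^k(1/\eps))$ (Theorem~\ref{thm:lower}).
\end{enumerate}
The same proofs cover the projected Euler iteration with a small constant step. They also show that every trajectory converges, without the condition on the limit that is assumed in \cite{yin}.

\subsection{Literature Review}
Games with shared constraints go back to \cite{rosen}; see the survey \cite{fk}. Distributed methods with multiplier consensus include \cite{yipavel,bianchi}, and linear convergence to the v-GNE is obtained in \cite{meng}. Bounds polynomial in $1/\eps$ for penalty and augmented Lagrangian methods appear in \cite{jordan}. For a single decision maker, \cite{quli} proves exponential stability of primal--dual dynamics, with an augmented Lagrangian in the case of inequalities.

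The consensus-free dynamics were introduced in \cite{yhe} for shared equalities, where the differences between the agents' multipliers stay constant. Inequalities are studied in \cite{thesis,yin}. From \cite{yin} we take two ideas: the differences are nonincreasing, and they can be treated as an input in an input-to-state stability (ISS) estimate. That paper proves convergence when the limiting differences admit a KKT point with all constraints active. It does not bound the speed at which the differences converge, and this speed is our subject. Parametrizing GNEs by multiplier differences goes back to \cite{nabetani}.

Three ideas from other areas are related to our proofs. The absence of drift directions resembles the $R_0$ property of linear complementarity problems \cite{cps}. Polylogarithmic bounds on the number of steps larger than $\eps$ are known for agreement systems \cite{chazelle}. Our lower bound nests the spiraling paths of oblique reflection in the three-dimensional orthant \cite{bek,bdh}.

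\section{Preliminaries}
\subsection{Notation}
For a vector $a$, we write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$ componentwise. For scalars $f$ and $a\ge0$, let $[f]^+_a=f$ if $a>0$, and $[f]^+_a=f^+$ if $a=0$. The length of a curve $x$ on $[s,t]$ is $\len(x;s,t)$. Differential relations hold almost everywhere. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\eps$, $\rr$, $\bb$, the initial state, or the step size.

\subsection{Problem Formulation}
Each of $N$ agents chooses $z_v\in\R^{n_v}$ to minimize a quadratic cost $f_v(z_v,\z_{-v})$. The stacked partial gradients $\nabla_{z_v}f_v$ form the pseudo-gradient $F\z+\rr$, where $F$ has symmetric diagonal blocks. The shared constraints are
\[
g(\z)=A\z-\bb\le\mathbf 0_p .
\]
Let $A_{iv}$ be the part of row $i$ that multiplies $z_v$. Constraint $i$ is sensed by the agents in $V_i=\{v: A_{iv}\ne0\}$, and each of them holds a multiplier $\lambda^i_v\ge0$. Let $\Lambda\in\R^m_{\ge0}$ stack all these multipliers, and define $D$ by $(D\Lambda)_v=\sum_{i:\,v\in V_i}A_{iv}^\top\lambda_v^i$. The state is $y=(\z,\Lambda)$.

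\begin{assumption}\label{ass:main}
There is $\delta>0$ with $w^\top Fw\ge\delta\|w\|^2$ for all $w$, and $\operatorname{rank}A=p$.
\end{assumption}

\begin{assumption}\label{ass:licq}
For each agent $v$, the rows $A_{iv}$ with $v\in V_i$ are linearly independent. Equivalently, $D$ is injective.
\end{assumption}

Assumption~\ref{ass:main} is in force throughout. Assumption~\ref{ass:licq} is needed only for Proposition~\ref{prop:generic}. It is the agent-wise linear independence constraint qualification of \cite{yin}, taken at a point where all constraints are active.

\subsection{Generalized Nash Equilibrium and KKT Conditions}
A feasible $\z$ is a GNE if no agent can lower its cost by a feasible unilateral deviation. Each agent solves a convex problem with linear constraints. Hence $\z$ is a GNE if and only if, for some $\Lambda\ge0$, the KKT residual
\[
\Res(y)=\|F\z+\rr+D\Lambda\|+\sum_{i=1}^p\sum_{v\in V_i}\big|\min\{\lambda_v^i,-g^i(\z)\}\big|
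\]
vanishes. We call the zeros of $\Res$ KKT points.

\subsection{Projected Dynamics}
Let $h=0$, or let $1/h$ be a positive integer. Put $\underline t=t$ in the first case and $\underline t=h\lfloor t/h\rfloor$ in the second. We study
\begin{equation}\label{eq:alg}
\dot\z(t)=-F\z(\underline t)-\rr-D\Lambda(\underline t),\qquad
\dot\lambda^i_v(t)=\big[g^i(\z(\underline t))\big]^+_{\lambda^i_v(t)} .
\end{equation}
For $h=0$, this is Algorithm~1 of \cite{yin}. It is a projected dynamical system with a Lipschitz field on a polyhedron, so it has a unique solution on $[0,\infty)$ \cite[Thm.~2.5]{nz}. For $h>0$, the states at multiples of $h$ are exactly the projected Euler iterates
\[
\z\leftarrow\z-h(F\z+\rr+D\Lambda),\qquad \lambda_v^i\leftarrow(\lambda_v^i+hg^i(\z))^+,
\]
with both updates made simultaneously.

\begin{definition}[Worst-case time]
$T(\eps)$ is the supremum of the Lebesgue measure of $\{t\ge0:\Res(y(t))>\eps\}$ over all $\|\rr\|,\|\bb\|,\|y(0)\|\le1$ with $\Lambda(0)\ge0$.
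\end{definition}

The dynamics and the residual are positively homogeneous in $(\rr,\bb,y)$. Replacing the bound $1$ by another constant therefore only rescales $\eps$.

We often use the following property of the projection. If $\dot a=[f]^+_a$ and $\dot{\hat a}=[\hat f]^+_{\hat a}$, then
\begin{equation}\label{eq:scalar}
(a-\hat a)(\dot a-\dot{\hat a})\le(a-\hat a)(f-\hat f),\qquad \tfrac{d}{dt}|a-\hat a|\le|f-\hat f| .
\end{equation}

\section{Convergence Time of the Fully Distributed Algorithm}
\subsection{Input-to-State Stability with Respect to the Difference Vector}
As in \cite{yin}, let $\lambda^i=\min_{v\in V_i}\lambda^i_v$ and $\Delta^i_v=\lambda^i_v-\lambda^i$, so that $D\Lambda=A^\top\lambda+D\Delta$. All copies of multiplier $i$ receive the same input. By \eqref{eq:scalar}, they keep their order and each $\Delta_v^i$ is nonincreasing. Moreover, the positive differences of constraint $i$ decrease at a common rate, and only when $\lambda^i=0$.

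Write $x=(\z,\lambda)$. For a constant $\Delta$, the \emph{frozen system} is
\begin{equation}\label{eq:frozen}
\dot\z=-F\z-\rr-A^\top\lambda-D\Delta,\qquad\dot\lambda=[A\z-\bb]^+_\lambda .
\end{equation}
We first show that it contracts, whichever constraints are active.

\begin{lemma}\label{lem:frozen}
There is $\vartheta_0<1$ such that the difference $\tilde x$ of any two solutions of \eqref{eq:frozen} satisfies $\|\tilde x(1)\|\le\vartheta_0\|\tilde x(0)\|$, and $\|\tilde x\|$ is nonincreasing. Adding a disturbance $\phi(t)$ to $(\rr,\bb)$ moves a solution by at most $\int_0^t\|\phi\|$. The system has a unique equilibrium $x^\star(\Delta)$, which is a Lipschitz function of $(\rr+D\Delta,\bb)$.
\end{lemma}

\begin{proof}
By \eqref{eq:scalar}, the terms containing $A$ cancel, so
\[
\tfrac12\tfrac{d}{dt}\|\tilde x\|^2\le-\delta\|\tilde\z\|^2+\|\tilde x\|\,\|\phi\| .
\]
This gives the disturbance bound and the monotonicity.

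Now let $\phi=0$, $\|\tilde x(0)\|=1$, and $E^2=\int_0^1\|\tilde\z\|^2\le1$; other values of $\|\tilde x(0)\|$ follow by scaling. With $\varphi(t)=6t(1-t)$, integration by parts gives
\[
A^\top\int_0^1\varphi\,\tilde\lambda=\int_0^1\big(\dot\varphi\,\tilde\z-\varphi F\tilde\z\big).
\]
Since $A^\top$ is injective, $\|\int_0^1\varphi\tilde\lambda\|\le CE$. By the mean value theorem, each component satisfies $|\tilde\lambda^i(t_i)|\le CE$ at some $t_i\in[0,1]$. Then \eqref{eq:scalar} gives $|\tilde\lambda^i(1)|\le CE$. Also $\|\tilde\z(1)\|^2\le E^2+2E\sup\|\dot{\tilde\z}\|\le CE$. Hence
\[
\|\tilde x(1)\|^2\le\min\{CE,\;1-2\delta E^2\},
\]
and the right side is bounded away from $1$ uniformly in $E$.

The time-one map thus has a unique fixed point. It is an equilibrium, because that map commutes with the flow. The disturbance bound gives the Lipschitz constant $1/(1-\vartheta_0)$.
\end{proof}

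For a trajectory of \eqref{eq:alg} and an integer $j\ge0$, define
\[
e_j=\|x(j)-x^\star(\Delta(j))\|,\qquad \ell_j=\len(y;j,j+1).
\]

\begin{lemma}\label{lem:iss}
There are $h_0>0$ and $\vartheta<1$ such that, for $h\le h_0$ and $j\le t\le j+1$,
\begin{align}
\len(x;j,t)&\le C\big(e_j+\len(D\Delta;j,t)\big),\label{eq:lenx}\\
e_{j+1}&\le\vartheta e_j+C\len(D\Delta;j,j+1).\label{eq:iss}
\end{align}
The constants $h_0,\vartheta,C$ depend only on the dimensions and on upper bounds for $1/\delta$, $\|F\|$, $\|A\|$, and $\|(AA^\top)^{-1}\|$.
\end{lemma}

\begin{proof}
Let $x^\star=x^\star(\Delta(j))$, $\beta=\len(D\Delta;j,t)$, $l=\len(x;j,t)$, and $E=\max_{[j,t]}\|x-x^\star\|$. On $[j,t]$ we have $\|\dot\z\|\le C(E+\beta)$. Since $g(\z^\star)\le0$, we also have $(\dot\lambda^i)^+\le CE$. The variation of $\lambda^i$ is at most $2\int(\dot\lambda^i)^++2E$. Therefore $l\le C(E+\beta)$.

On $[j,t]$, the curve $x$ solves the system frozen at $\Delta(j)$ with a disturbance satisfying $\|\phi(s)\|\le\beta+C\|x(s)-x(\underline s)\|$. Thus $\int_j^t\|\phi\|\le\beta+Chl$, and Lemma~\ref{lem:frozen} gives $E\le e_j+\beta+Chl$. For small $h$, this proves \eqref{eq:lenx}.

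For $t=j+1$, Lemma~\ref{lem:frozen} also gives $\|x(j+1)-x^\star\|\le\vartheta_0e_j+\beta+Chl$ and $\|x^\star(\Delta(j+1))-x^\star\|\le C\beta$. Together with \eqref{eq:lenx}, this proves \eqref{eq:iss} with $\vartheta=(1+\vartheta_0)/2$ for small $h$.
\end{proof}

From now on, $h\le h_0$. If $\Delta(0)=0$, then \eqref{eq:iss} gives linear convergence. Any slowdown therefore comes from the motion of $\Delta$.

\begin{lemma}\label{lem:length}
For every integer $j\ge0$,
\begin{gather}
\len(y;j,t)\le C\big(e_j+\|\Delta(j)-\Delta(t)\|_1\big)\quad\text{for all }t\ge j,\label{eq:leny}\\
e_j\le C\ell_j,\qquad \Res(y(t))\le C\ell_j\quad\text{for }t\in[j,j+1].\label{eq:res}
\end{gather}
Every trajectory converges to a KKT point, and $T(\eps)\le C/\eps$.
\end{lemma}

\begin{proof}
Since $\Delta$ is monotone, $\len(\Delta;j,t)\le\|\Delta(j)-\Delta(t)\|_1$. Summing \eqref{eq:iss} and then \eqref{eq:lenx} gives \eqref{eq:leny}. Next, $e_j\le e_{j+1}+C\ell_j\le\vartheta e_j+C\ell_j$, so $e_j\le C\ell_j$.

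To bound the residual, hold the inputs in \eqref{eq:alg} at their values at time $j$ for one unit of time. This moves $\z$ by $-(F\z+\rr+D\Lambda)$ and $\lambda_v^i$ by $-\min\{\lambda_v^i,-g^i\}$, both evaluated at time $j$. By \eqref{eq:scalar}, the resulting point is within $C\ell_j$ of $y(j+1)$. Hence $\Res(y(j))\le C\ell_j$, and \eqref{eq:res} follows because $\Res$ is Lipschitz.

By \eqref{eq:leny}, the trajectory has finite length, so it converges. By \eqref{eq:res}, the limit is a KKT point. For data of norm at most $1$, Lemma~\ref{lem:frozen} gives $e_0\le C$. Then $\int_0^\infty\Res\le C\sum_j\ell_j\le C$, so $T(\eps)\le C/\eps$.
\end{proof}

\subsection{Drift Directions}
A \emph{pattern} $H$ consists of a proper, possibly empty, subset $H_i\subsetneq V_i$ for each constraint. It records which agents hold more than the smallest multiplier. Let $B_H$ be obtained from $A$ by replacing $A_{iv}$ with zero whenever $v\notin H_i$.

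\begin{definition}[Drift direction]\label{def:drift}
A drift direction of $(F,A)$ is a pattern $H$ together with vectors $w$, $\mu\in\R^p$, and $d\in\R^p_{\ge0}\setminus\{0\}$ such that
\begin{enumerate}[(i)]
\item $d_i=0$ whenever $H_i=\emptyset$;
\item $Fw+A^\top\mu=B_H^\top d$;
\item for each $i$, at most one of $d_i$, $\mu_i$, and $(Aw)_i$ is nonzero.
\end{enumerate}
The pair $(F,A)$ is \emph{drift-free} if it has no drift direction.
\end{definition}

Here $w$ is a velocity of the decisions, $\mu$ is a velocity of the smallest multipliers, and $d$ is the rate at which the differences decrease. Once $H$ and the choices in (iii) are fixed and $\mathbf 1^\top d=1$ is imposed, the conditions form a linear feasibility problem. So finitely many linear programs decide whether $(F,A)$ is drift-free.

\begin{lemma}\label{lem:slow}
If $(F,A)$ has a drift direction, then $T(\eps)\ge1/(C\eps)$ for small $\eps$.
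\end{lemma}

\begin{proof}
Scale the direction so that all entries of $d$, $\mu$, and $Aw$ are at most $1/2$ in absolute value. For $\eps\le1$ and $0\le t\le1/\eps$, put $\z(t)=\eps tw$, and treat each constraint as follows.
\begin{itemize}
\item If $d_i>0$, let $b_i=\eps d_i$. Put $\lambda_v^i=1-\eps td_i$ for $v\in H_i$, and $\lambda_v^i=0$ for the other agents.
\item If $\mu_i\ne0$, let $b_i=-\eps\mu_i$, and put $\lambda_v^i=1+\eps t\mu_i$ for all $v\in V_i$.
\item Otherwise, let $b_i=1$, and put $\lambda_v^i=0$ for all $v\in V_i$.
\end{itemize}
By (iii), $g^i$ equals $-\eps d_i$ in the first case, equals $\eps\mu_i$ in the second, and is negative in the third. So the multiplier equations in \eqref{eq:alg} hold. By (ii), $F\z+D\Lambda$ is constant, so the primal equation holds with $\rr=-\eps w-D\Lambda(0)$. The residual is at least $\eps\max_id_i$ on $[0,1/\eps]$. The data are bounded uniformly in $\eps$, and homogeneity gives the claim.
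\end{proof}

\begin{lemma}\label{lem:eb}
Suppose $(F,A)$ is drift-free. For every pattern $H$, all $w$ and $\mu$, and every $d\ge0$ satisfying \textup{(i)},
\begin{equation}\label{eq:eb}
\|d\|_1\le C\Big(\|Fw+A^\top\mu-B_H^\top d\|+\sum_i\operatorname{median}\{d_i,|\mu_i|,|(Aw)_i|\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The bracket is continuous and positively homogeneous on a closed cone, so it suffices to show that it vanishes only at the origin. If it vanishes, then (ii) and (iii) hold, so $d=0$. Then $w^\top Fw=-\mu^\top Aw=0$, so $w=0$. Finally, $A^\top\mu=0$ gives $\mu=0$.
\end{proof}

\subsection{Counting the Slowdowns}
A trajectory may slow down and speed up again many times. We show that, in a drift-free game, it can be slow in only a few places, where position is measured by how far $\Delta$ has decreased. The proof is an induction on the number of constraints whose differences are moving.

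\begin{lemma}\label{lem:count}
Suppose $(F,A)$ is drift-free and $\|\rr\|,\|\bb\|,\|y(0)\|\le1$. For every $\eta\in\{1,\frac12,\frac14,\dots\}$,
\[
\#\{j:\ \eta/2<\ell_j\le\eta\}\le C\big(1+\log(1/\eta)\big)^{p-1}.
\]
\end{lemma}

\begin{proof}
The sets $H_i(t)=\{v:\Delta_v^i(t)>0\}$ can only shrink. Hence $[0,\infty)$ splits into at most $m+1$ intervals on which the pattern is constant. At most $2m$ windows $[j,j+1]$ fail to lie in one of them. It therefore suffices to treat one such interval $I$, with pattern $H$.

For $t\in I$, let $\sigma_i(t)$ be the amount by which each positive difference of constraint $i$ has decreased since the start of $I$, with $\sigma_i=0$ if $H_i=\emptyset$. Then $D\Delta+B_H^\top\sigma$ is constant on $I$. Put $\tau=\|\sigma\|_1$ and $\bar\tau=\sup_I\tau\le C$.

Call an integer $j$ \emph{slow} if $[j,j+1]\subset I$ and $\ell_j\le\eta$. At a slow time, \eqref{eq:leny} and \eqref{eq:res} give
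\begin{gather}
\len(y;j,t)\le C\big(\eta+\tau(t)-\tau(j)\big)\quad\text{for }t\in I,\ t\ge j,\label{eq:slow1}\\
\|F\z(j)+\rr+D\Lambda(j)\|\le C\eta,\qquad\min\{\lambda^i(j),|g^i(\z(j))|\}\le C\eta .\label{eq:slow2}
\end{gather}
If $H_i\ne\emptyset$, then some copy of multiplier $i$ is positive on $[j,j+1]$ and integrates $g^i$ without projection. Both this copy and $g^i$ vary by at most $C\eta$ on the window. Hence
\begin{equation}\label{eq:slow3}
|g^i(\z(j))|\le C\eta\quad\text{whenever }H_i\ne\emptyset .
\end{equation}

\smallskip\noindent
\emph{Step 1: marked intervals.} Consider dyadic intervals $Q=[a,a+s)$ with $\eta\le s\le1$. Call $Q$ \emph{marked} if some slow $j$ has $\tau(j)\in Q$ and $\tau(j)<\bar\tau$, and let $j_Q$ be the first such $j$. Define
\[
J(Q)=\big\{i:\ \sigma_i\text{ is not constant on }\{t\in I:\ t\ge j_Q,\ \tau(t)\in Q\}\big\}.
\]
This set is nonempty, because $\tau$ is continuous and exceeds $\tau(j_Q)$ later on. If $Q'\subset Q$ are both marked, then $j_{Q'}\ge j_Q$ and $J(Q')\subset J(Q)$.

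If $i\in J(Q)$, then $\lambda^i(t)=0$ at some $t\ge j_Q$ with $\tau(t)\in Q$. By \eqref{eq:slow1} and \eqref{eq:slow3},
\begin{equation}\label{eq:corner}
\lambda^i(j_Q)+|g^i(\z(j_Q))|\le C|Q|\quad\text{for all }i\in J(Q).
\end{equation}

\smallskip\noindent
\emph{Step 2: few subintervals use all of $J(Q)$.} Fix a marked $Q$, and call a marked $Q'\subset Q$ \emph{full} if $J(Q')=J(Q)$. We claim that there are at most $C$ full intervals of each length $s\ge\eta$.

Sort them into at most $2^p$ classes according to the set $\{i:|g^i(\z(j_{Q'}))|\le\lambda^i(j_{Q'})\}$. Take two intervals in one class, with first slow times $j<j'$. Let $w$, $\mu$, and $d$ be the increments of $\z$, $\lambda$, and $\sigma$ from $j$ to $j'$. Then $d\ge0$ is supported in $J(Q)$. By \eqref{eq:slow2},
\[
\|Fw+A^\top\mu-B_H^\top d\|\le C\eta .
\]
For $i\in J(Q)$, both $|\mu_i|$ and $|(Aw)_i|$ are at most $Cs$, by \eqref{eq:corner} applied to the two full intervals. For $i\notin J(Q)$, we have $d_i=0$. In addition, one of $|\mu_i|$ and $|(Aw)_i|$ is at most $C\eta$, by \eqref{eq:slow2} and the choice of classes.

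Every median in \eqref{eq:eb} is therefore at most $Cs$, and $\tau(j')-\tau(j)=\|d\|_1\le Cs$. The intervals of one class are disjoint and have length $s$, so there are at most $C$ of them.

\smallskip\noindent
\emph{Step 3: induction.} Let $P_k$ be the largest number of marked intervals of length $\eta$ inside a marked $Q$ with $|J(Q)|\le k$. Then $P_0=0$, since $J(Q)$ is never empty. A marked interval of length $\eta$ in $Q$ is either full, or lies in a marked interval that is not full but is one half of a full interval. There are $1+\log_2(1/\eta)$ possible lengths, so Step 2 gives
\[
P_k\le C+C\big(1+\log(1/\eta)\big)P_{k-1}.
\]
Hence $P_p\le C(1+\log(1/\eta))^{p-1}$. At most $C$ intervals of length $1$ are marked. After adding one interval for the value $\bar\tau$, the values of $\tau$ at slow times are covered by $C(1+\log(1/\eta))^{p-1}$ intervals of length $\eta$.

By \eqref{eq:slow1}, the slow times belonging to one of these intervals satisfy $\sum\ell_j\le C\eta$. So at most $C$ of them have $\ell_j>\eta/2$.
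\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. There is $h_0>0$ such that the following holds for $h=0$ and for every step $h\le h_0$ with $1/h$ an integer. Every trajectory of \eqref{eq:alg} converges to a KKT point, and for all small $\eps$:
\begin{enumerate}[(a)]
\item if $(F,A)$ is drift-free, then $T(\eps)\le C\log^p(1/\eps)$;
\item otherwise, $1/(C\eps)\le T(\eps)\le C/\eps$.
\end{enumerate}
The constant $C$ depends only on $(F,A)$ and the division of the variables among the agents.
\end{theorem}

\begin{proof}
Convergence and part (b) follow from Lemmas~\ref{lem:length} and~\ref{lem:slow}. For (a), by \eqref{eq:res} the residual exceeds $\eps$ only in windows with $\ell_j>\eps/C$. At most $C$ windows have $\ell_j>1$, because the total length is at most $C$. For the others, sum Lemma~\ref{lem:count} over the $O(\log(1/\eps))$ relevant values of $\eta$.
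\end{proof}

\begin{proposition}\label{prop:generic}
Fix $A$ of rank $p$ satisfying Assumption~\ref{ass:licq}. Among the strongly monotone matrices $F$ with symmetric diagonal blocks, those for which $(F,A)$ has a drift direction lie in a proper algebraic subset. In particular, Theorem~\ref{thm:main}(a) applies to almost every $F$.
\end{proposition}

\begin{proof}
Given a drift direction, let $J$ and $K$ be the supports of $d$ and $\mu$, which are disjoint. Let $X$ consist of the rows of $A$ in $J\cup K$. Let $Y$ consist of the rows of $B_H$ in $J$ and the rows of $A$ in $K$. By (ii) and (iii), $XF^{-1}Y^\top$ annihilates $(d_J,-\mu_K)\ne0$, so
\begin{equation}\label{eq:det}
\det(XF^{-1}Y^\top)=0 .
\end{equation}
The matrix $X$ has full row rank. So does $Y$, because its rows are the images under the injective map $D$ of nonzero vectors with disjoint supports.

Choose $Z$, of the same size as $X$, with both $XZ^\top$ and $YZ^\top$ invertible; almost every $Z$ will do. Then \eqref{eq:det} fails for the symmetric matrix $F=(Z^\top Z+tI)^{-1}$ with small $t>0$. After clearing denominators, \eqref{eq:det} is thus a nontrivial polynomial equation in $F$. There are finitely many triples $(H,J,K)$.
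\end{proof}

\begin{remark}
The quantity $T(\eps)$ bounds the first time at which $\Res\le\eps$. In the drift-free case this gives $\min_{s\le t}\Res(y(s))\le C\exp(-t^{1/p}/C)$. It does not say that the residual stays small after that first time. For $h>0$, the proof shows that at most $Ch^{-1}\log^p(1/\eps)$ iterates have residual above $\eps$. For a fixed game, the distance to the set of KKT points is at most a constant times $\Res$ when $\Res$ is small \cite{robinson}. The upper bounds therefore also hold for this distance, with constants that depend on $\rr$ and $\bb$ as well.
\end{remark}

\section{A Lower Bound on the Exponent}
For $p=1$, Theorem~\ref{thm:main}(a) gives the bound $O(\log(1/\eps))$. We now show that a growing exponent is necessary. The idea is to build nested loops. An outer loop runs about $\log(1/\eps)$ times at geometrically shrinking scales, and each pass resets, loads, and runs an inner loop. We build the loops from reflected paths, and then realize these paths in a game. Unmarked norms and distances in this section use the maximum norm.

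\subsection{Reflection Networks}
A \emph{network} $(\cc,R,O)$ consists of a vector $\cc\in\R^q$, a set $O$ of output coordinates, and a block lower triangular matrix $R$ whose diagonal blocks are $[1]$ or
\[
S=\begin{bmatrix}1&3/2&0\\0&1&3/2\\3/2&0&1\end{bmatrix}.
\]
Every principal submatrix of $R$ is invertible. Indices within an $S$-block are taken modulo $3$.

An \emph{$(\eta,\eps)$-path} with bound $M$ is a Lipschitz curve $u(\theta)$, together with a measurable $\rho(\theta)\in[0,M]^q$, such that
\begin{equation}\label{eq:path}
\|u'-\cc-R\rho\|\le\eta,\qquad \rho_i=0\text{ when }u_i>0,\qquad u\ge-\nu\mathbf 1,\quad\text{where }\nu:=\eta\|u_O^+\|_1+\eps .
\end{equation}
An \emph{exact path} is a $(0,0)$-path with any bound. If $u$ is an $(\eta,\eps)$-path, then $u(s\,\cdot)/s$ is an $(\eta,\eps/s)$-path. A \emph{mode} is a vector $\cc+R\rho$ with $\rho\ge0$ and $\rho_i(\cc+R\rho)_i=0$ for all $i$. The support of $\rho$ determines the mode, so there are finitely many modes.

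\begin{lemma}\label{lem:exact}
Exact paths have the following properties.
\begin{enumerate}[(a)]
\item Their speed is bounded by a constant that depends only on $(\cc,R)$.
\item If $\cc\ge0$, then $\rho=0$.
\item Given $R$ and $K>0$, there is a vector $\cc^\downarrow$ such that every exact path of $(\cc^\downarrow,R)$ with $\|u(0)\|\le K$ has $u(1)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_i$ be $c_i$ plus the contribution of earlier blocks to $u_i'$. Almost everywhere, $\rho_i>0$ implies $u_i=0$ and $u_i'=0$. The diagonal blocks are nonnegative with unit diagonal, so $\rho_i\le f_i^-$. Induction over the blocks gives (a) and (b).

For (c), put $\cc^\downarrow=-\Gamma\mathbf 1$ on each block. Choose $\Gamma\ge15K$ block by block, so large that $|f_i+\Gamma|\le\Gamma/20$. A scalar block then decreases at rate at least $0.95\Gamma$ while it is positive.

While an $S$-block is nonzero, at most two of its $\rho_i$ are positive. If $\rho_i,\rho_{i+1}>0=\rho_{i+2}$, then $u_{i+1}'=0$ gives $\rho_{i+1}\ge0.95\Gamma$. Then $u_i'\ge(-1.05+1.425)\Gamma>0$, a contradiction. So at most one is positive, and the sum of the block decreases at rate at least $(2.85-2.5\cdot1.05)\Gamma>3K$. Every block is therefore zero at time $1$.
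\end{proof}

\begin{lemma}\label{lem:nested}
For every $k\ge1$, there are a network with $q=4k-2$ and a nonempty compact set $\UU\subset\R^q_{\ge0}$ such that:
\begin{enumerate}[(a)]
\item every mode has a nonzero coordinate in $O$;
\item every exact path with $u(0)\in\UU$ has $u(7/4)\in\frac18\UU$;
\item for every $M$ there are $\zeta,C>0$ with the following property. If $\eta\le\zeta$, $0<\eps\le\zeta s$, and $\dist(u(0),s\,\UU)\le\zeta s$, then every $(\eta,\eps)$-path on $[0,3s]$ with bound $M$ satisfies
\begin{equation}\label{eq:integral}
\int_0^{3s}\frac{d\theta}{\|u_O^+\|_1+\eps}\ \ge\ \frac1C\log^k(s/\eps).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, it suffices to prove (c) for $s=1$.

For $k=1$, take the network whose exact paths satisfy
\[
u_1'=-1+\rho_1,\qquad u_2'=-\tfrac12+\rho_1+\rho_2,
\]
with $O=\{1,2\}$ and $\UU=\{(2,0)\}$. In a mode, $u_1'=0$ forces $u_2'>0$, which gives (a). The exact path from $\UU$ is $(2-\theta,0)$ on $[0,2]$, which gives (b). For small $\zeta$, the coordinate $u_1$ of an approximate path first vanishes at some $\theta_0$ near $2$. On $[\theta_0-1,\theta_0]$ we have $u_2\le0$ and $u_1\le2(\theta_0-\theta)$. This gives (c).

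Now let $(\tilde\cc,\tilde R,\tilde O)$ and $\tilde\UU$ satisfy the lemma for $k$, and fix $\bar u\in\tilde\UU$. By Lemma~\ref{lem:exact}(a), there is $K$ such that exact paths of this network from $\bar u/10$ have norm at most $K/16$ on $[0,1/4]$. Take $\cc^\downarrow$ from Lemma~\ref{lem:exact}(c) for $\tilde R$ and $K$. The new network has coordinates $u=(\xi_1,\xi_2,\xi_3,\chi,\tilde u)$ and equations
\begin{equation}\label{eq:net}
\begin{aligned}
\xi_i'&=-1+\rho_i+\tfrac32\rho_{i+1},\qquad i=1,2,3,\\
\chi'&=-20+21\rho_1+21\rho_2+10\rho_3+\rho_\chi,\\
\tilde u'&=\tilde\cc+\rho_1(\cc^\downarrow-\tilde\cc)+\rho_2(\bar u/5-\tilde\cc)+\tilde R\tilde\rho .
\end{aligned}
\end{equation}
Its outputs are $\chi$ and those in $\tilde O$. Put
\[
\UU=\{\xi=(0,1,0),\ \chi=0,\ \tilde u\ge0,\ \|\tilde u\|\le K\}.
\]

\smallskip\noindent
\emph{Proof of (a).} If $\rho_1=\rho_2=0$, then $\tilde u'$ is a mode of the old network, and induction applies. It is impossible that exactly two of $\rho_1,\rho_2,\rho_3$ are positive: $\rho_i,\rho_{i+1}>0=\rho_{i+2}$ would give $\rho_{i+1}=1$ and $\xi_i'>0$. The remaining cases are $(\rho_1,\rho_2,\rho_3)=(1,0,0)$, $(0,1,0)$, and $(\frac25,\frac25,\frac25)$. In each of them, $\chi'\ge4/5$.

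\smallskip\noindent
\emph{Proof of (b).} Start an exact path in $\UU$. While $\xi_2>0$, we have $\rho_2=0$, hence $\xi_1=0$ and $\rho_1=1$. Then $\xi_3$ increases, so $\rho_3=0$. Repeating this argument cyclically gives three phases.
\begin{itemize}
\item \emph{Reset}, on $[0,1]$. Here $\rho_1=1$ and $\xi=(0,1-\theta,\theta/2)$. By the choice of $\cc^\downarrow$, $\tilde u(1)=0$.
\item \emph{Load}, on $[1,1.5]$. Here $\rho_2=1$ and $\xi=((\theta-1)/2,0,1.5-\theta)$. By Lemma~\ref{lem:exact}(b), $\tilde u(1.5)=\bar u/10$.
\item \emph{Run}, on $[1.5,1.75]$. Here $\rho_3=1$ and $\xi=(1.75-\theta,(\theta-1.5)/2,0)$. The curve $\tilde u$ is an exact path of the old network.
\end{itemize}
In each phase, the other two of $\rho_1,\rho_2,\rho_3$ vanish. The coordinate $\chi$ rises to $1.5$ at time $1.5$, falls at rate $10$, and is zero on $[1.65,1.75]$. Finally, $\|\tilde u(1.75)\|\le K/16$. This proves (b).

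We record two more facts about these exact paths. First, the next reset phase begins at time $1.75$, so $\xi_2\ge0.05$ on $[1.6,1.8]$. Second, property (b) of the old network gives $\tilde u(1.675)\in\frac1{80}\tilde\UU$.

\smallskip\noindent
\emph{Proof of (c): one pass.} Paths with bound $M$ and $\eta\le1$ are uniformly Lipschitz. Suppose $\eta$, $\eps$, and $\dist(u(0),\UU)$ tend to zero along a sequence of paths. A subsequence then converges uniformly on $[0,2]$, with $\rho$ converging weak-$*$, and the limit is an exact path from $\UU$. So if these three quantities are at most a small $\zeta_1$, the path is as close as we wish to an exact path from $\UU$. Fix $\zeta_1$ small enough for the finitely many uses of this closeness below. Then assume $\eta,\eps\le\zeta_2$, where $\zeta_2$ is small relative to $\zeta_1$. In particular, $\nu\le C\zeta_2$ and $|\nu'|\le C\zeta_2$ on $[0,2]$.

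We have $\xi_2>0$ on $[1.6,1.8]$, and $\xi_1(1.6)$ is near $0.15$. Hence $\xi_1$ decreases at a rate near $1$ until it first vanishes, at a time $\theta_1$ near $1.75$. On $[1.6,\theta_1)$ we have $\rho_1=\rho_2=0$. There, $\xi_3'\le-1+\eta$ whenever $\xi_3>0$. Since $\xi_3(1.6)$ is near $0$, it follows that $\xi_3\le0$ on $[1.61,\theta_1]$.

Next consider $Y=\chi-10\xi_3-10\nu$ on $[1.6,\theta_1]$. If $Y>0$, then $\chi>10(\xi_3+\nu)\ge0$, so $\rho_\chi=0$. In that case \eqref{eq:net} gives $Y'\le-10+11\eta+10|\nu'|\le-9$. Since $Y(1.65)$ is near $0$, we get $Y\le0$ from time $1.66$ on, and hence
\begin{equation}\label{eq:chi}
\chi\le10\nu\quad\text{on }[1.66,\theta_1].
\end{equation}
On this interval, $\nu\le2\eta\|\tilde u^+_{\tilde O}\|_1+2\eps$. Thus $\tilde u$ is a $(2\eta,2\eps)$-path of the old network, and
\[
\|u_O^+\|_1+\eps\le C\big(\|\tilde u_{\tilde O}^+\|_1+2\eps\big).
\]
At time $1.675$, it is as close as we wish to $\frac1{80}\tilde\UU$, and $1.675+\frac3{80}<\theta_1$. Property (c) of the old network now gives
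\begin{equation}\label{eq:pass}
\int_0^{\theta_1}\frac{d\theta}{\|u_O^+\|_1+\eps}\ge\frac1C\log^k(1/\eps).
\end{equation}

Put $s_1=\xi_2(\theta_1)\in[\frac19,\frac17]$. At time $\theta_1$ we have $\xi_1=0$, $|\xi_3|\le\nu$, $|\chi|\le10\nu$, $\tilde u\ge-\nu\mathbf 1$, and $\|\tilde u\|\le K/9$. Therefore
\[
\dist(u(\theta_1),s_1\UU)\le C\zeta_2\le\zeta_1s_1 .
\]
The initial tolerance is thus restored at the new scale.

\smallskip\noindent
\emph{Proof of (c): iteration.} Take $\zeta=\zeta_2^2$. We may repeat the pass at scales $s_0=1,s_1,s_2,\dots$, with $s_{l+1}/s_l\in[\frac19,\frac17]$, as long as $s_l\ge\sqrt\eps$, since then $\eps/s_l\le\zeta_2$. Pass $l$ uses the path for a time at most $2s_l$, so all passes fit in $[0,3]$. There are at least $\log(1/\eps)/(2\log9)$ of them. By \eqref{eq:pass} and scaling, each contributes at least $C^{-1}\log^k(1/\sqrt\eps)$ to the integral. This proves (c) for $k+1$.
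\end{proof}

\subsection{Realization in a Game}

\begin{theorem}\label{thm:lower}
For every $k\ge1$, there is a drift-free pair $(F,A)$ with $p=4k-1$ that satisfies Assumptions~\ref{ass:main} and~\ref{ass:licq} and has
\[
T(\eps)\ge\frac1C\log^k(1/\eps)
\]
for all small $\eps$. This holds for $h=0$ and for all sufficiently small steps $h$ with $1/h$ an integer.
\end{theorem}

\begin{proof}
Take the network of Lemma~\ref{lem:nested}, and let $p=q+1$. By property (a), there is $\omega\in[0,1]^q$, supported on $O$, that is not orthogonal to any mode. We choose a small $\kappa\in(0,1]$ first and a small $\gamma>0$ afterwards. Index the constraints by $0,\dots,q$, and define
\[
L=\begin{bmatrix}-\kappa\omega^\top\\ I_q\end{bmatrix}\begin{bmatrix}\cc&R\end{bmatrix},\qquad
F=\begin{bmatrix}I_p&0\\\gamma(I_p-L)&I_p\end{bmatrix},\qquad
A=\begin{bmatrix}\gamma I_p&I_p\end{bmatrix}.
\]
There are $2p$ scalar agents. Each constraint is shared by a \emph{first} agent, with coefficient $\gamma$, and a \emph{second} agent, with coefficient $1$. Both assumptions hold for small $\gamma$, and
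\begin{equation}\label{eq:AF}
AF^{-1}=\begin{bmatrix}\gamma L&I_p\end{bmatrix}.
\end{equation}
The constants of Lemmas~\ref{lem:frozen} and~\ref{lem:iss} are uniform as $\gamma\to0$. Until $\kappa$ and $\gamma$ are fixed in Step 4, all constants are independent of them.

\smallskip\noindent
\emph{Step 1: the pair is drift-free.} Suppose there is a drift direction. Split $d=d'+d''$ according to whether $H_i$ consists of the first or the second agent. By \eqref{eq:AF},
\[
Aw+\mu-d''=\gamma^2L(d'-\mu).
\]
The three vectors on the left have disjoint supports, and they vanish on the support of $d'$. Hence $\|\mu\|+\|d''\|\le C\gamma^2\|d'\|$, so $d'\ne0$. Also $d_i'\,(L(d'-\mu))_i=0$ for all $i$.

If this happened for arbitrarily small $\gamma$, a limit of $d'/\|d'\|$ would give a nonzero $\hat d=(d_0,\rho)\ge0$ with $\hat d_i(L\hat d)_i=0$ for all $i$. If $d_0=0$, then $\rho=0$, because the principal submatrices of $R$ are invertible. If $d_0>0$, then $\cc+R\rho/d_0$ is a mode orthogonal to $\omega$. Both cases are impossible.

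\smallskip\noindent
\emph{Step 2: motion of the frozen equilibrium.} Give the first agents the larger multipliers, and let $\Delta\in\R^p$ denote their differences. Then $D\Delta=(\gamma\Delta,0)$. Take $\rr=-D\Delta(0)$ and $x(0)=x^\star(\Delta(0))$. Until a difference vanishes, the motion of $x$ and of $\Delta-\Delta(0)$ does not depend on $\Delta(0)$. We analyze this motion and choose $\Delta(0)$ in Step 4.

At the frozen equilibrium, put $U=g(\z^\star)+\lambda^\star$. Complementarity gives $\lambda^\star=U^+$ and $g(\z^\star)=-U^-$. By \eqref{eq:AF},
\begin{equation}\label{eq:U}
U=-\bb-\gamma^2L\big(\lambda^\star+\Delta-\Delta(0)\big).
\end{equation}
Let $U_j$ be the value of $U$ for $\Delta(j)$. Fix $\bar u\in\UU$. By taking $\bb=-U_0-\gamma^2LU_0^+$, we can prescribe
\[
U_0=(-\eps-\kappa\omega^\top\bar u,\ \bar u).
\]

Let $a_j=\|\Delta(j)-\Delta(j+1)\|_1$. The first agents integrate $g$ without projection. By \eqref{eq:lenx}, \eqref{eq:iss}, \eqref{eq:U}, and Lemma~\ref{lem:frozen},
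\begin{align*}
\Delta(j)-\Delta(j+1)&=\lambda(j+1)-\lambda(j)-\int_j^{j+1}g(\z(\underline t))\,dt=U_j^-+O(e_j+\gamma a_j),\\
U_{j+1}-U_j&=\gamma^2L\big(\Delta(j)-\Delta(j+1)+O(\gamma a_j)\big),\\
e_{j+1}&\le\vartheta e_j+C\gamma a_j .
\end{align*}
We claim that $e_j\le C_1\gamma\|U_j^-\|$ for a large constant $C_1$ and small $\gamma$. This holds for $j=0$. If it holds for $j$, then $a_j\le C\|U_j^-\|$ and $\|U_{j+1}^-\|\ge(1-C\gamma^2)\|U_j^-\|$. Hence
\[
e_{j+1}\le(\vartheta C_1+C)\gamma\|U_j^-\|\le C_1\gamma\|U^-_{j+1}\| .
\]
The piecewise linear interpolation $U(t)$ of the $U_j$ therefore satisfies
\begin{equation}\label{eq:Udot}
\dot U=\gamma^2L\big(U^-+O(\gamma\|U^-\|)\big),\qquad g(\z(t))=-U^-+O(\gamma\|U^-\|).
\end{equation}

\smallskip\noindent
\emph{Step 3: reduction to a path.} Write $U=(-\alpha,u)$. The form of $L$ gives the exact identity
\begin{equation}\label{eq:alpha}
\alpha=\eps+\kappa\omega^\top u .
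\end{equation}
While $\alpha>0$, equation \eqref{eq:Udot} reads
\begin{equation}\label{eq:udot}
\gamma^{-2}\dot u=\alpha\cc+Ru^-+O\big(\gamma(\alpha+\|u^-\|)\big).
\end{equation}
Negative entries of $R$ occur only below its diagonal blocks. So there are weights $\pi_i>0$ with $\sum_i\pi_i(R_{il})^-\le\pi_l/2$ for every column $l$. For $\Phi=\pi^\top u^-$, we obtain
\[
\gamma^{-2}\dot\Phi\le C\alpha-\tfrac12\Phi+C\gamma(\alpha+\Phi),\qquad\gamma^{-2}|\dot\alpha|\le C\kappa(\alpha+\Phi).
\]
Initially $\Phi=0$ and $\alpha>0$. For a large constant $C_2$ and small $\kappa,\gamma$, these inequalities preserve $\Phi\le C_2\alpha$. Hence $\|u^-\|\le M\alpha$ for a constant $M\ge1$. Then \eqref{eq:alpha} gives $\alpha\ge\eps-C\kappa\alpha$, so $\alpha\ge\eps/2$ at all times.

Use $\theta=\gamma^2\int_0^t\alpha$ as the new time, and put $\rho=u^-/\alpha$. By \eqref{eq:alpha} and \eqref{eq:udot}, $u$ is an $(\eta,M\eps)$-path with bound $M$, where $\eta=C(\kappa+\gamma)$, and $u(0)\in\UU$.

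\smallskip\noindent
\emph{Step 4: the elapsed time.} Fix $\kappa$ and then $\gamma$ so that Steps 1--3 apply and $\eta\le\zeta$, with $\zeta$ from Lemma~\ref{lem:nested}(c). By \eqref{eq:alpha} and \eqref{eq:integral}, for small $\eps$ the time needed to reach $\theta=3$ is
\[
\gamma^{-2}\int_0^3\frac{d\theta}{\alpha}\ \ge\ \int_0^3\frac{d\theta}{\|u_O^+\|_1+M\eps}\ \ge\ \frac1C\log^k(1/\eps).
\]
Since $a_j\le C\alpha(j)$, the differences decrease by at most $C\gamma^{-2}$ during this time. Choose $\Delta(0)$, independently of $\eps$, so that they all stay above $1$.

By \eqref{eq:Udot}, $-g^0(\z(t))\ge\alpha/2\ge\eps/4$, while the first agent of constraint $0$ has a multiplier of at least $1$. So $\Res\ge\eps/4$ throughout. The data $\rr,\bb,y(0)$ are bounded uniformly in $\eps$, and homogeneity completes the proof.
\end{proof}

\begin{remark}
The lower bounds in Lemma~\ref{lem:slow} and Theorem~\ref{thm:lower} hold already for the first time at which the residual reaches $\eps$. In both, $(F,A)$ is fixed, while $\rr$, $\bb$, and $y(0)$ may depend on $\eps$. The pairs in Theorem~\ref{thm:lower} are specially constructed. We do not know the best exponent for almost every $F$.
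\end{remark}

\section{Examples}
\emph{Sensing placement.} In the game simulated in \cite{yin}, agent $v$ has the cost
\[
f_v=\|z_v-T_v\|^2+\rho_v\sum_{u\ne v}\|z_v-z_u\|^2,\qquad\rho_v\ge0,
\]
and the center of each group $G$ must lie in a half-plane with normal $n_G\ne0$. Suppose that the groups are disjoint and the game is strongly monotone. We show that it is drift-free.

In a drift direction, $(Fw)_v=2c_vn_G$ for $v\in G$ and some scalars $c_v$, and $(Fw)_v=0$ for agents in no group. Let $\bar w$ be the mean of the $w_v$, and let $a_v=1/(1+N\rho_v)$. Then $w_v=a_vc_vn_G+(1-a_v)\bar w$, where the first term is absent for agents in no group. Put $s_G=\sum_{v\in G}a_vc_v$. Summing over the agents gives
\[
\Big(\sum_va_v\Big)\bar w=\sum_Gs_Gn_G .
\]
If $s_G\ne0$, then $(Aw)_G=0$ by (iii), that is,
\[
s_G\|n_G\|^2+\sum_{v\in G}(1-a_v)\,n_G^\top\bar w=0 .
\]
Thus $s_G\,n_G^\top\bar w\le0$ for every group. The first identity then forces $\bar w=0$, and the second forces every $s_G=0$. But if $d_G>0$, the $c_v$ in $G$ have one sign and are not all zero, so $s_G\ne0$. Hence there is no drift direction, and Theorem~\ref{thm:main}(a) applies.

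\smallskip
\emph{A fixed slow game.} Take three scalar agents with $\rr=0$, the single constraint $z_1+z_2+z_3\le0$, and
\[
F=\begin{bmatrix}5&2&0\\2&1&0\\0&0&1\end{bmatrix}\succ0 .
\]
The vector $w=(1,-2,1)$ has $Aw=0$ and $Fw=(1,0,1)$, so it gives a drift direction. For $0\le t\le1/\eps$,
\[
\Lambda(t)=(1-\eps t,\ 0,\ 1+7\eps-\eps t),\qquad\z(t)=-F^{-1}\big(\Lambda(t)+\eps w\big)
\]
solves \eqref{eq:alg}, with $g\equiv-\eps$ and $\dot\z=\eps w$. The residual exceeds $\eps$ for a time $1/\eps$. Here only the initial state depends on $\eps$. With equal initial multipliers, the same game converges at a linear rate.

\section{Conclusion}
For strongly monotone quadratic GNEPs with linearly independent shared inequalities, the worst-case time that the consensus-free dynamics spend with KKT residual above $\eps$ is either polylogarithmic in $1/\eps$ or of order $1/\eps$. Drift directions decide between the two cases. Under agent-wise linear independence, they are absent for almost every cost matrix. The best exponent of the logarithm over all drift-free pairs is at most $p$, and it is at least $(p+1)/4$ when $p=4k-1$. Its exact value, the dependence of the constants on the problem size, and the case of nonquadratic costs remain open.

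\end{document}
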